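# Two Segments per Peer Suffice: The Number of Rings in Parallel Multi-Ring All-Reduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized training systems such as Ravnest let each cluster of devices cut the model in its own way, and then average parameters over many parallel rings. Cuts that do not line up create extra rings. This paper asks how many rings are needed when the cuts are coordinated, if each cluster has $P$ peers whose total memory exceeds the model size by a fraction $\epsilon$. With one contiguous segment per peer and a given pipeline order, the worst case is exactly $\lceil (P-1)/\epsilon\rceil$. Reordering the peers still leaves $\Omega(P\epsilon^{-0.596})$ rings, which we prove through the arithmetic Kakeya problem. A second segment per peer, in a given order, leaves $\Theta(P\epsilon^{-1/2})$ rings for large $P$. The two freedoms together bring the count down to $(1+o(1))P\ln(1+1/\epsilon)$ as $P\to\infty$, and further segments cannot improve on this. The proof rests on a perfect packing theorem with only two item sizes per bin.

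## 1 Introduction

A model that is too large for one device can be spread along a pipeline of peers. Ravnest [1] trains several such pipelines, called clusters, and periodically averages their parameters. Peers have different amounts of memory, so different clusters cut the model at different places.

Ravnest handles this with *Parallel Multi-Ring All-Reduce*. Parameters that have the same host in every cluster are averaged together, on a ring through those hosts. With $C$ clusters, each ring uses $2C(C-1)$ messages per averaging step. The number of rings therefore determines the message count and the number of collectives a peer must maintain.

Section 3.2 of [1] states that there are as many rings as there are peers in the largest cluster. This holds only if all cuts are among the cuts of that cluster. Two clusters of two peers, cut at $1/3$ and at $1/2$, already need three rings. In general, $C$ clusters of $P$ peers can produce $C(P-1)+1$ rings.

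A cluster with spare memory can move its cuts to meet those of other clusters. This paper asks how far spare memory reduces the number of rings, and how many separate segments a peer must host to obtain the full reduction.

The contributions are the following.

- For a given pipeline order and one segment per peer, we show that the worst case is $\Theta(P\min\{C,1/\epsilon\})$ rings, and exactly $\lceil (P-1)/\epsilon\rceil$ when $C$ is unrestricted. We also find the order of growth for $s$ segments.
- We show that no reordering of the peers brings one segment per peer below $\Omega(P\epsilon^{-0.596})$. The arithmetic Kakeya conjecture would raise the exponent to $1-o(1)$.
- Our main result is that two segments per peer, freely ordered, need asymptotically $\ln(1+1/\epsilon)$ rings per peer. This equals the optimum with no contiguity requirement, including the leading constant.

## 2 Related Works

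### 2.1 Averaging Across Mismatched Pipelines

Ring All-Reduce is bandwidth optimal [2]. For given pipeline partitions, Kumar et al. [3] construct the synchronization groups by sweeping over all cuts. Yu et al. [4] synchronize heterogeneous pipelines block by block and fuse blocks to reduce their number. Hosting several segments on one device is standard in interleaved schedules [5], where it shortens the pipeline bubble. We know of no earlier study of the trade-off between spare memory and ring count.

### 2.2 Speed-Robust Scheduling and Perfect Packing

The closest earlier work is the "sand" case of speed-robust scheduling, introduced by Eberle et al. [6]. A divisible load is put into $R$ bags before the speeds of $P$ machines are revealed. For $R\ge P$, Minařík and Sgall [7] show that the optimal overhead factor is $1/(1-(1-1/P)^R)$, attained by geometrically decreasing bags.

In our terms this gives about $P\ln(1+1/\epsilon)$ rings, provided a peer may host arbitrarily scattered parts of the model. We take the geometric sizes and the lower bound of Lemma 2 from [6, 7]. What we add is contiguity, which matters because activations cross the network at every segment boundary.

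Perfect packing theorems for uniformly distributed items and identical bins are due to Coffman et al. [8]. Our Lemma 3 concerns the item density $1/x$ and arbitrary bin capacities, with two item sizes per bin.

### 2.3 The Arithmetic Kakeya Problem

This problem asks how small a set can be if it contains arithmetic progressions with many different common differences. We use the bound of Katz and Tao [9] in the form given by Green and Ruzsa [10]. Thickening an approximate progression into an exact one also appears in [10, Proposition 2.1]. Bakshi et al. [11] have applied the same problem to linear hashing.

## 3 Proposed Method

We represent the model by $[0,1)$, with length measuring memory. A **cluster** is a vector of capacities $r_1,\dots,r_P\ge0$ with

$$\sum_{p=1}^P r_p\ge 1+\epsilon .$$

Smaller clusters are padded with zeros. An **$s$-segment placement** partitions the model so that peer $p$ hosts at most $s$ half-open intervals, of total length at most $r_p$.

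A placement has **fixed order** if the hosts of its segments, read from left to right, form a subsequence of $(1,\dots,P)$ repeated $s$ times. In **free order** there is no such restriction. Given placements for several clusters, two points lie in the same **ring** if they have the same host in every cluster.

Our constructions first choose a **layout**, which is a partition of the model into consecutive **cells**. A layout *serves* a cluster if some permitted placement splits no cell. It is **universal** if it serves every cluster. A universal layout with $R$ cells gives at most $R$ rings, however many clusters take part.

Throughout, $V=1+1/\epsilon$. In the constructions we discard any capacity beyond $1+\epsilon$.

### 3.1 Multi-Pass Layout for a Fixed Order

The first construction passes through the peers $s$ times. Each pass uses smaller cells, which fit into the memory left over from earlier passes.

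**Algorithm 1: Multi-Pass Layout**

1. Set $n=\lceil (P-1)(V^{1/s}-1)\rceil$ and $u=1+\epsilon$.
2. Repeat $s$ times:
   - Append $n$ cells of length $g=u/(n+P-1)$.
   - Let peers $1,\dots,P$ in turn take as many of the next unassigned cells as fit.
   - Replace $u$ by $u-ng$.
3. Truncate the layout to the length of the model.

### 3.2 Geometric Layout with Two Segments per Peer

Here we rescale so that each cluster has total capacity $P$. The model then has length $P(1-1/V)$.

A **splitting** of a capacity $c$ is a representation

$$c=mh+nh',\qquad m,n\in\mathbb Z_{\ge0},\quad h,h'\ge0 .$$

We view it as one *run* of $m$ *slots* of size $h$ and a second run of $n$ slots of size $h'$. If the cells are sorted by size, a run can receive consecutive cells, so it becomes a single segment. The difficulty is to split arbitrary capacities so that the slots match the cells. Lemma 3 does this exactly in expectation.

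**Algorithm 2: Two-Segment Geometric Layout** (with $\gamma$ and $\eta$ from Section 3.3.1)

1. For $k=1,\dots,\lceil P(\ln V+\eta)\rceil$, append a cell of length $g_k=\max\{e^{-k/P}-2\gamma,0\}$. Discard empty cells.
2. Call peer $p$ *small* if $r_p\le1/\gamma$, and *large* otherwise. Let $tP$ be the total capacity of the small peers. Put $k_0=\lfloor P\ln(1/t)\rfloor$, or $k_0=\infty$ if $t=0$.
3. Let the large peers in turn take as many of the next cells as fit, among the cells with $k\le k_0$.
4. If $t>0$, let each small peer independently draw a splitting of its capacity, using Lemma 3.
5. Sort the runs by decreasing slot size, and give cell $k_0+i$ to the owner of the $i$-th slot.
6. Truncate the layout to the length of the model.

### 3.3 Theoretical Analysis

**Assumption 1.**

1. **Additive memory:** A peer's memory use is the total length of its segments.
2. **Divisibility:** The model can be cut anywhere. Section 3.4.2 relaxes this.
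3. **Parameter range:** $P\ge2$ and $0<\epsilon\le1$.

#### 3.3.1 Notations and Definitions Used

Let $R_s^{\mathrm{fix}}(P,C,\epsilon)$ be the least $R$ such that any $C$ clusters have fixed-order $s$-segment placements with at most $R$ rings. Define $R_s^{\mathrm{free}}$ likewise. Omitting $C$ means taking the supremum over $C$. Put

$$\gamma=\left(\frac{6\ln P}{P}\right)^{1/3},\qquad \eta=\gamma V(4\ln V+10).$$

Let $F_k(N)$ be the least size of a set of integers containing $k$-term progressions with $N$ distinct common differences. Call $\theta\in(0,1]$ **admissible** if there are $k$ and $c>0$ such that $F_k(N)\ge cN^\theta$ for all $N$. The arithmetic Kakeya conjecture says that every $\theta<1$ is admissible [10, Conjecture 1′].

The following results are proved in Appendices A–D, with supporting lemmas in Appendix E.

**Theorem 1 (fixed order).**

(a) $R_1^{\mathrm{fix}}(P,\epsilon)=\lceil (P-1)/\epsilon\rceil$.

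(b) $R_1^{\mathrm{fix}}(P,C,\epsilon)=\Theta(P\min\{C,1/\epsilon\})$, with absolute constants.

(c) For every $s\ge1$,

$$\tfrac1{10}(P-1)\,s\,(V^{1/s}-1)\ \le\ R_s^{\mathrm{fix}}(P,\epsilon)\ \le\ s\left\lceil (P-1)(V^{1/s}-1)\right\rceil ,$$

where the lower bound assumes $P\ge\ln V$.

**Theorem 2 (one segment, free order).** For each admissible $\theta$ there is $c_\theta>0$ such that, for all $P$ and $\epsilon$,

$$R_1^{\mathrm{free}}(P,\epsilon)\ge c_\theta\,P\,\epsilon^{-\theta}.$$

In particular, this holds unconditionally for $\theta=0.596$.

**Theorem 3 (two segments, free order).** If $\eta\le1$, then for every $s\ge2$,

$$(P-1)\ln V\ \le\ R_s^{\mathrm{free}}(P,\epsilon)\ \le\ R_2^{\mathrm{free}}(P,\epsilon)\ \le\ \lceil P(\ln V+\eta)\rceil .$$

**Corollary 3.1.** For either order, let $\rho_s(\epsilon)=\limsup_{P\to\infty}R_s(P,\epsilon)/P$ be the number of rings per peer. It takes the following values, where the implied constants are absolute.

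| | Fixed order | Free order |
|---|---|---|
| $s=1$ | exactly $1/\epsilon$ | between $\Omega(\epsilon^{-0.596})$ and $1/\epsilon$ |
| $s\ge2$ | $\Theta\big(s(V^{1/s}-1)\big)$ | exactly $\ln(1+1/\epsilon)$ |

For fixed $s$, therefore, $\rho_s(\epsilon)$ is logarithmic in $1/\epsilon$ if and only if the order is free and $s\ge2$.

The corollary also ranks the two freedoms. A second segment alone gives $\Theta(\epsilon^{-1/2})$ rings per peer. Since $0.596>1/2$, this is better by a power of $1/\epsilon$ than any reordering with one segment.

Theorem 3 requires $P$ to be roughly $\epsilon^{-3}$ or larger, up to logarithms. Some polynomial requirement is unavoidable, because $R_2^{\mathrm{free}}(P,\epsilon)+1\ge V^{(P-1)/(2P)}$ (Appendix C).

### 3.4 Implementation Details

#### 3.4.1 Clusters That Join During Training

Ravnest lets new clusters join a running session. Both layouts depend only on $P$, $\epsilon$ and the segment budget, so a new cluster can compute its placement without moving any parameters in the existing clusters. By Lemma 1, knowing all clusters in advance would not improve the worst case when $C$ is unrestricted.

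#### 3.4.2 Indivisible Layers

Suppose the model consists of layers of length at most $\lambda$. Compute the placement with capacities $\max\{r_p-s\lambda,0\}$, and then round every cell boundary down to a layer boundary. Each nonempty segment grows by at most $\lambda$. All upper bounds therefore remain valid with $sP\lambda$ additional spare memory.

## 4 Numerical Comparison

We ran no training experiments. The table evaluates the proved bounds, in rings per peer as $P\to\infty$.

| Spare memory $\epsilon$ | One segment, fixed order | Two segments, Algorithm 1 | Two segments, Algorithm 2 |
|---|---|---|---|
| 25% | 4 | 2.47 | 1.61 |
| 10% | 10 | 4.63 | 2.40 |
| 5% | 20 | 7.17 | 3.04 |
| 1% | 100 | 18.10 | 4.62 |

The guarantee for Algorithm 2 needs far longer pipelines than are used in practice, whereas Algorithm 1 applies to every $P$. For $P=8$ and $\epsilon=0.05$, one segment in fixed order needs 140 rings in the worst case. Two passes need at most 52, and no method can guarantee fewer than 22.

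## 5 Conclusion

The number of rings in Parallel Multi-Ring All-Reduce depends on spare memory and on how peers may host the model. Reordering alone, or a bounded number of segments alone, leaves a polynomial dependence on $1/\epsilon$. Two freely ordered segments asymptotically match the logarithmic optimum for unrestricted placements.

We have not determined the exponent for one segment in free order. It lies between $0.596$ and $1$, and any power saving over equal cells would disprove the arithmetic Kakeya conjecture.

# APPENDIX

## A Proof for Theorem 1

Put $d=P-1$.

**Upper bounds.** At the start of a pass of Algorithm 1, the remaining capacities $r'_p$ sum to $u$. Hence

$$\sum_p\lfloor r'_p/g\rfloor>u/g-P=n-1,$$

and all $n$ cells are placed. The pass multiplies $u$ by $d/(n+d)\le V^{-1/s}$. After $s$ passes, $u\le(1+\epsilon)/V=\epsilon$, so the cells have total length at least $1$.

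This gives the upper bounds in (a) and (c). Together with the trivial bound $Cd+1$, it gives the upper bound in (b).

**Lower bound in (a).** By Lemma 1 it suffices to consider universal layouts. A layout with fewer than $d/\epsilon$ cells has a cell $[x,x+g)$ with $g>\epsilon/d$. Put $v=(\epsilon+g)/P$, so that $v<g$, and take

$$r_1=x+v,\qquad r_2=\dots=r_{P-1}=v,\qquad r_P=1-x-g+v .$$

These capacities sum to $1+\epsilon$. The middle peers are too small for the cell. To host it, peer $1$ would need all of $[0,x+g)$, and peer $P$ would need all of $[x,1)$. Neither fits, so the layout is not universal.

**A volume estimate.** Let $r$ be uniform on the simplex $\{r\ge0:\sum_p r_p=1+\epsilon\}$. Suppose $\ell\in\mathbb R^P$ has coordinate sum $1-\tau$, with $\tau\ge0$. Comparing the volumes of similar simplices gives

$$\Pr[r_p\ge\ell_p\text{ for all }p]\le\left(\frac{\epsilon+\tau}{1+\epsilon}\right)^{d}. \tag{1}$$

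**Lower bound in (b).** Let $R=R_1^{\mathrm{fix}}(P,C,\epsilon)$. A cluster with equal capacities shows that $R\ge P/(1+\epsilon)\ge d/2$. Put $G=\lceil P/\epsilon\rceil\le4d/\epsilon$.

Draw $C$ clusters independently from the simplex. For each outcome, choose placements with at most $R$ rings. Since each peer has one segment, the rings are intervals. Round their endpoints down to multiples of $1/G$. This increases each peer's load by at most $1/G$.

There are at most $\binom{G+R}{R}$ rounded layouts with $R$ possibly empty cells. Each cluster can assign these cells in $\binom{R+d}{d}$ ways. By (1) with $\tau=P/G\le\epsilon$, any one choice of layout and assignments arises with probability at most $(2\epsilon)^{dC}$. Writing $u=d/(\epsilon R)$, we obtain

$$1\le\binom{G+R}{R}\left[\binom{R+d}{d}(2\epsilon)^d\right]^C\le\big(e(1+4u)\big)^R\left(\frac{6e}{u}\right)^{dC}.$$

If $u\le3000$, then $R\ge d/(3000\epsilon)$. Otherwise $e(1+4u)\le(u/6e)^2$, and the display gives $R\ge dC/2$.

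**Lower bound in (c).** Put $\sigma=sP-1$ and $v=V^{1/s}$. A universal layout with $R$ cells has at most $\binom{R+\sigma}{\sigma}$ fixed-order assignments. By (1), each fits a random cluster with probability at most $V^{-d}$. Therefore

$$e(1+R/\sigma)\ge V^{d/\sigma}\ge vV^{-1/P}\ge v/e .$$

Since $\sigma\ge sd$, this and Lemma 2 give

$$R\ge sd\,\max\{\ln v,\ v/e^2-1\}\ge sd\,(v-1)/10 .$$

For the last step, use the first term when $v\le30$ and the second when $v\ge30$. ∎

## B Proof for Theorem 2

Let $k$ and $c$ witness that $\theta$ is admissible.

**Short pipelines.** Suppose $P\le96k$, and take a universal layout with $R$ cells. For $x\in[\epsilon,1]$, consider the two-peer cluster $(x,1+\epsilon-x)$. The first peer's load lies in $[x-\epsilon,x]$ and equals $y$ or $1-y$ for some cell endpoint $y$. Thus $2\epsilon(R+1)\ge1-\epsilon$. Since $R\ge1$,

$$R\ge\frac1{5\epsilon}\ge\frac{P\epsilon^{-\theta}}{480k}.$$

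**The clusters.** Now suppose $P>96k$. Put $N=\lfloor1/\epsilon\rfloor$ and rescale the model to length $M=PN/2$.

For each $a\in\{N+1,\dots,2N\}$, form a cluster of total capacity $(1+\epsilon)M$ from peers of capacity $a$ and at most one smaller, *exceptional* peer. This uses at most $P$ peers, because $(1+\epsilon)M<Pa$.

Take any one-segment placements of these clusters, with $R$ rings. In cluster $a$, list the peers in pipeline order, with unused peers last. Let their boundaries be $0=x_0\le\dots\le x_q=M$. Give the peer hosting $[x_j,x_{j+1})$ the weight

$$e_j=\begin{cases}P/2&\text{if it is exceptional},\\ a-(x_{j+1}-x_j)&\text{otherwise.}\end{cases}$$

The weights are nonnegative, and in each cluster they sum to at most $\epsilon M+P/2\le P$. Let $S$ be the set of boundaries of all the clusters. Then $|S|=R+1\le2R$.

**A good window.** Choose $z$ uniformly in $[0,M/2]$, and put $I=[z,z+2kN]\subset[0,M)$. Any fixed point lies in $I$ with probability at most $8k/P$.

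Let $W_a$ be the sum of the weights $e_j$ in cluster $a$ with $x_j\in I$. Then $\mathbb E|S\cap I|\le16kR/P$ and $\mathbb EW_a\le8k$. By Markov's inequality, some $z$ satisfies both

$$|S\cap I|\le48kR/P,\qquad \frac1N\sum_aW_a\le24k .$$

Fix this $z$. At least $N/2$ values of $a$ have $W_a\le48k$.

**Progressions.** For such an $a$, let $x_j$ be the first boundary with $x_j\ge z$. Consecutive boundaries differ by at most $2N$, and $M$ lies to the right of $I$. Hence $x_j,\dots,x_{j+k-1}$ exist and lie in $I$. None of them starts the exceptional peer, because $P/2>48k$. Therefore

$$0\le x_j+ia-x_{j+i}\le48k\qquad(0\le i<k).$$

Since $a$ is an integer, every $\lfloor x_j\rfloor+ia$ with $0\le i<k$ belongs to

$$A=\{\lfloor x\rfloor:x\in S\cap I\}+\{0,1,\dots,48k\}.$$

The set $A$ thus contains $k$-term progressions with at least $N/2\ge1/(4\epsilon)$ distinct differences. It follows that

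$$c\,(4\epsilon)^{-\theta}\le|A|\le49k\cdot48kR/P,$$

which is the required bound.

**The exponent 0.596.** The Katz–Tao theorem [9], in the entropy form recorded in [10, Section 1], states the following. For each $\beta>1.67513\ldots$ there is a finite set $Q\subset\mathbb Q\setminus\{-1\}$ such that all finitely valued real random variables $X,Y$ satisfy

$$\mathbf H(X-Y)\le\beta\max_{q\in Q}\mathbf H(X+qY).$$

We pass to progressions as in [10, Section 2]. Choose positive integers $D,i,k$ such that every $i+Dq/(1+q)$, $q\in Q$, lies in $\{0,\dots,k-1\}$. Suppose $A$ contains $k$-term progressions with $N$ distinct differences. Pick one of these $N$ progressions uniformly, with first term $x$ and difference $a$.

Put $X=x+ia$ and $Y=X+Da$. Then $\mathbf H(X-Y)=\ln N$, while $(X+qY)/(1+q)\in A$ for every $q\in Q$. Hence $|A|\ge N^{1/\beta}$. Taking $\beta=1/0.596>1.677$ completes the proof. ∎

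## C Proof for Theorem 3

The lower bound is Lemma 2, and the middle inequality is immediate. We show that Algorithm 2 succeeds with positive probability for every cluster. Put $R=\lceil P(\ln V+\eta)\rceil\le P(\ln V+2)$. Note that $1/P\le\gamma<1$.

**The cells cover the model.** Since $e^{-R/P}\le(1-\eta/2)/V$,

$$\begin{aligned}\sum_{k=1}^Rg_k&\ge P(1-e^{-R/P})-1-2\gamma R\\ &\ge P\left(1-\frac1V\right)+\frac{\eta P}{2V}-\gamma P(2\ln V+5)=P\left(1-\frac1V\right).\end{aligned}$$

**Large peers.** We have $g_k\le(1-\gamma)e^{-k/P}$ and $e^{-k_0/P}\ge t$. So the cells with $k\le k_0$ have total length at most $(1-\gamma)(1-t)P$.

Every cell has length at most $1$. Unless these cells run out, a large peer therefore takes more than $r_p-1\ge(1-\gamma)r_p$. The large peers have total capacity $(1-t)P$, so they place all these cells, with one segment each. If $t=0$, we are done.

**Small peers.** Pick a peer uniformly. Let $X$ be its capacity if it is small, and $0$ otherwise. Then $\mathbb EX=t$. Apply Lemma 3 to $X$, and let each small peer $p$ draw its splitting from the conditional law given $X=r_p$. For every bounded measurable $\phi$,

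$$\sum_{p\text{ small}}\mathbb E\big[m_ph_p\phi(h_p)+n_ph'_p\phi(h'_p)\big]=P\int_0^t\phi(x)\,dx. \tag{2}$$

Fix an integer $j\ge1$ with $(j+1)\gamma\le t$. Let $Y_p$ count the slots of peer $p$ of size at least $j\gamma$, and put $N_j=\sum_pY_p$. Taking $\phi(x)=\mathbf 1[x\ge j\gamma]/x$ in (2) gives

$$\mathbb EN_j=P\ln\frac{t}{j\gamma}.$$

A run of $m$ slots of size $h>0$ on a small peer satisfies $m^2\le mh/(\gamma h^2)$. Each peer has two runs, so (2) also gives

$$\sum_p\mathbb EY_p^2\le\frac{2P}{\gamma}\int_{j\gamma}^t\frac{dx}{x^2}\le\frac{2P}{j\gamma^2}.$$

For independent nonnegative $Y_p$, the probability that their sum falls at least $\Delta$ below its mean is at most $\exp(-\Delta^2/(2\sum_p\mathbb EY_p^2))$ [12]. Take $\Delta=P\ln(1+1/j)\ge P/(2j)$. Then

$$N_j\ge P\ln\frac{t}{(j+1)\gamma} \tag{3}$$

fails with probability at most

$$\exp\left(-\frac{\gamma^2P}{16j}\right)\le\exp\left(-\frac{\gamma^3P}{16}\right)=P^{-3/8}.$$

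There are at most $1/\gamma\le P^{1/3}$ values of $j$. With positive probability, (3) holds for all of them.

**The cells fit.** Assume (3) for all these $j$. Consider a nonempty cell $k>k_0$, and put $j=\lceil g_k/\gamma\rceil$. Then $(j+1)\gamma<e^{-k/P}<t$, so

$$N_j>k-P\ln(1/t)>k-k_0-1.$$

At least $k-k_0$ slots therefore have size at least $j\gamma\ge g_k$. Hence the slot assigned to cell $k$ exists and is large enough. Each run receives consecutive cells, so each small peer hosts at most two segments. ∎

**The requirement on $P$.** A two-segment assignment of $R$ cells is determined by listing, for each peer, the last cells of its at most two segments. There are at most $(R+1)^{2P}$ such lists. By (1), a universal layout must satisfy $(R+1)^{2P}\ge V^{P-1}$. With Lemma 1, this proves the inequality at the end of Section 3.3.

## D Proof for Corollary 3.1

Fix $s$ and $\epsilon$, divide by $P$, and let $P\to\infty$. Theorem 1 gives the fixed-order column. Theorem 2 and $R_1^{\mathrm{free}}\le R_1^{\mathrm{fix}}$ give the entry for one segment in free order. Since $\eta\to0$, Theorem 3 gives the remaining entry. For fixed $s$, the first three entries grow at least as a positive power of $1/\epsilon$. ∎

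## E Proofs for Supporting Lemmas

**Lemma 1.** For either order, $R_s(P,\epsilon)$ is the least number of cells in a universal layout.

*Proof.* A universal layout with $R$ cells gives at most $R$ rings. Conversely, suppose every finite family of clusters has placements with at most $R$ rings.

For one such family, choose a point in each ring and order the rings by these points. Let $w_1,\dots,w_R$ be their total lengths, padded with zeros. In the layout with these cell lengths, let each cluster give a cell to the host of the corresponding ring.

All loads are unchanged. After adjacent repetitions are merged, the new sequence of hosts is a subsequence of the old one. The segment and order constraints are therefore preserved, and this layout serves the whole family.

For any one cluster, the vectors $w$ that serve it form a finite union of closed polytopes in the unit simplex, one for each permitted assignment. We have shown that any finitely many of these sets intersect. By compactness, they all have a common point. ∎

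**Lemma 2** (after [6, 7]). For every $s$ and either order, $R_s(P,\epsilon)\ge(P-1)\ln V$.

*Proof.* Sort the cell lengths of a universal layout as $w_1\ge\dots\ge w_R>0$. Put $u_k=1+\epsilon-\sum_{i\le k}w_i$. We claim that $u_k\ge(P-1)w_k$ for $k\ge1$.

Otherwise, choose $v<w_k$ with $u_k<(P-1)v\le1+\epsilon$. Take $P-1$ peers of capacity $v$ and one of capacity $1+\epsilon-(P-1)v$. The last peer must host the $k$ largest cells, but its capacity is less than their total length. This proves the claim.

It follows that $u_{k-1}/u_k\le1+1/(P-1)$. Hence $V=u_0/u_R\le e^{R/(P-1)}$, and Lemma 1 finishes the proof. ∎

**Lemma 3 (perfect packing with two sizes).** Let $X\ge0$ take finitely many values and have mean $t>0$. There is a random splitting $X=mh+nh'$ such that, for every bounded measurable $\phi$,

$$\mathbb E\big[mh\,\phi(h)+nh'\phi(h')\big]=\int_0^t\phi(x)\,dx. \tag{4}$$

*Proof.* By scaling, assume $t=1$. A finitely supported law with mean $1$ is a finite mixture of laws with mean $1$ and at most two atoms. Mixtures preserve (4). We may therefore assume $X\in\{a,b\}$, where $0\le a<1\le b$.

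We first construct a finite measure on splittings of $a$ and $b$ that satisfies (4). We then make it a probability measure.

**Step 1: A family of splittings.** For $h\in(0,1]$, put

$$c(h)=\begin{cases}a&h\le a,\\ b&h>a,\end{cases}\qquad m(h)=\left\lfloor\frac{c(h)}h\right\rfloor,\qquad x(h)=c(h)-m(h)h .$$

Then $m(h)\ge1$ and $0\le x(h)<h$. The first run has $m(h)$ slots of size $h$. The second run divides the remainder $x=x(h)$ into $n$ equal slots, where $n$ has probabilities $p_n(x)$ chosen in Step 3.

For measurable $w:(0,1]\to[0,1]$, let $\mu_w$ be the measure on these splittings in which $h$ has density $w(h)/(m(h)h)$. It is finite because $m(h)h>c(h)/2$. The first runs satisfy

$$\int mh\,\phi(h)\,d\mu_w=\int_0^1w\phi .$$

For the second runs, substitute $x=c-mh$ on each interval where $c(h)$ and $m(h)$ are constant, and then substitute $z=x/n$. This gives

$$\int nh'\phi(h')\,d\mu_w=\int_0^1(Tw)\,\phi,$$

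where

$$Tw(z)=\sum_{n\ge1}n\,p_n(nz)\,D_w(nz),\qquad D_w(x)=\sum_{h:\,x(h)=x}\frac{x\,w(h)}{m(h)\,(c(h)-x)} .$$

Thus $\mu_w$ satisfies (4) if $w+Tw=1$ almost everywhere.

**Step 2: Bounding $D_w$.** Fix $x>0$. A term with $c(h)=b$ has $h>\max\{a,x\}$, so $m<(b-x)/\max\{a,x\}$. Each $m$ occurs at most once, and each term is at most $x/(b-x)$. These terms sum to at most $x/\max\{a,x\}$.

A term with $c(h)=a$ has $h>x$, so $m+1<a/x$. It is at most $x/(m(a-x))$.

Hence $D_w(x)\le1$ for $x\ge a$. If $a>0$, then for $y\in[1/(j+1),1/j)$ with $j\ge1$,

$$D_w(ay)\le\Lambda(y):=y+\frac{y}{1-y}H_{j-1}.$$

Here $H_i$ is the $i$-th harmonic number, with $H_0=0$.

The function $\Lambda$ increases on each of these intervals, and $H_i/i$ decreases in $i$. So for $j\ge2$,

$$\Lambda(y)\le\lambda_j:=\frac1j+\frac{H_{j-1}}{j-1}\qquad\text{whenever }0<y<1/j .$$

We have $\lambda_2=3/2$, $\lambda_3=13/12$ and $\lambda_4=31/36$. Also $\Lambda(3/8)=39/40$, $\Lambda(3/10)=33/35$, and $\Lambda(y)=y$ for $y\ge1/2$. Thus $\Lambda$ can exceed $1$ only on two intervals:

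- on $Z=(3/8,1/2)$, by at most $1/2$;
- on $Z'=(3/10,1/3)$, by at most $1/12$.

**Step 3: Moving the excess to smaller slots.** For $x\ge a$, put $p_1(x)=1$. For $x=ay$ with $a>0$ and $0<y<1$, put $p_1(x)=\min\{1,1/\Lambda(y)\}$. Divide any remaining probability among the values $n\ge2$ according to the shares below.

| Range of $y$ | $n$ | Share | Range of $y/n$ | Bound on added density | Bound on $\Lambda$ on that range |
|---|---|---|---|---|---|
| $Z$ | 2 | $1/8$ | $(3/16,\,1/4)$ | $1/8$ | $\lambda_4<0.862$ |
| $Z$ | 3 | $1/4$ | $(1/8,\,1/6)$ | $3/8$ | $\lambda_6<0.624$ |
| $Z$ | 4 | $1/4$ | $(3/32,\,1/8)$ | $1/2$ | $\lambda_8<0.496$ |
| $Z$ | 6 | $1/5$ | $(1/16,\,1/12)$ | $3/5$ | $\lambda_{12}<0.358$ |
| $Z$ | 8 | $7/40$ | $(3/64,\,1/16)$ | $7/10$ | $\lambda_{16}<0.284$ |
| $Z'$ | 8 | $1$ | $(3/80,\,1/24)$ | $2/3$ | $\lambda_{16}<0.284$ |

The five shares for $Z$ sum to $1$. The term $n=1$ of $Tw(ay)$ is at most $\min\{\Lambda(y),1\}$.

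A row contributes to $Tw(z)$ only when $z/a$ lies in its fourth column. Its contribution is at most $n$ times the share times the excess bound from Step 2, which is the fifth column. The six ranges in the fourth column are disjoint, and in each row the last two bounds sum to less than $1$. For $z\ge a$ we have $Tw(z)=D_w(z)\le1$. We conclude that

$$0\le w\le1\quad\Longrightarrow\quad0\le Tw\le1 .$$

**Step 4: Solving $w+Tw=1$.** The formula for $T$ defines a positive linear operator with $T1\le1$. It does not increase $L^1$ norms, because $x(h)<m(h)h$. By Cauchy–Schwarz, $(Tw)^2\le T(w^2)$, so $T$ is bounded on $L^2(0,1)$.

The map $w\mapsto1-Tw$ is therefore affine and weakly continuous. By Step 3 it preserves the convex, weakly compact set $\{0\le w\le1\}$. The Markov–Kakutani theorem gives a fixed point $w$. Write $\mu_{a,b}$ for the resulting measure $\mu_w$, which satisfies (4).

**Step 5: Normalizing.** The construction with $a=0$ splits only $b$. Taking $\phi=1$ in (4) shows that $\mu_{0,b}$ has total mass $1/b\le1$. If $a=0$, put the missing mass on the empty splitting of $0$.

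Now suppose $a>0$. Let $\alpha$ and $\beta$ be the masses that $\mu_{a,b}$ gives to splittings of $a$ and of $b$. Taking $\phi=1$ gives

$$a\alpha+b\beta=1 .$$

Each splitting of $b$ used here has total length at least $b-a$ in slots larger than $a$. Indeed, its first run has $h>a$. If $x\le a$, that run alone has length at least $b-a$. If $x>a$, the remainder is a single slot larger than $a$, so the whole length $b$ counts. Taking $\phi=\mathbf 1_{(a,1]}$ therefore gives

$$(b-a)\beta\le1-a .$$

Subtracting yields $a(\alpha+\beta)\ge a$, so $\mu_{a,b}$ has total mass at least $1$. Some convex combination of $\mu_{a,b}$ and $\mu_{0,b}$ then has total mass exactly $1$, and it still satisfies (4).

In both cases we have a probability measure satisfying (4), under which $mh+nh'$ lies in $\{a,b\}$ and has mean $1$. There is only one law on $\{a,b\}$ with mean $1$, and it is the law of $X$. ∎
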